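# Freezing of hierarchical spline posteriors and the cost of sampling them with local moves

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the prior that puts Gaussian weights on B-splines with a random number of equally spaced knots. Its posterior is known to adapt to unknown smoothness. We prove that reversible jump samplers which change the number of knots in small steps lose this property, even if they are exact within each model and run for a stretched exponential time. In univariate density estimation, regression and classification, the draws of such a sampler, started from a small model, have error at least $n^{-r/(2r+3/2)-\varepsilon}$ at every $C^1$ function of exact approximation order $r$. The posterior essentially attains $n^{-r/(2r+1)}$. For splines of order $q$ and every $C^q$ function that is not a polynomial of degree less than $q$, the error is at least $n^{-q/(2q+2)-\varepsilon}$, and this exponent is sharp. The cause is the roughness of the marginal likelihood as a function of the number of knots. In Gaussian regression in any dimension, we show that this roughness also forces the posterior onto a single number of knots.

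**AMS subject classifications:** Primary 62G20, 65C05; secondary 62C10.

**Keywords and phrases:** Spline priors, adaptation, reversible jump MCMC, marginal likelihood, model averaging.

## 1. Introduction

Contraction theorems describe an exact posterior distribution, whereas a statistician usually sees the output of a Markov chain. The difference is particularly important for hierarchical priors. These adapt through the posterior of a hyper-parameter, and the chain has to find out where that posterior lives.

We examine this issue for one of the basic adaptive priors. An integer $M$ is drawn, the unit cube is divided into $M^d$ equal cells, and the tensor-product B-splines of a fixed order $q$ receive independent Gaussian coefficients. Following work of Huang [13] and Ghosal, Lember and Van der Vaart [11], De Jonge and Van Zanten [7] showed that the posterior contracts at the rate $n^{-r/(2r+d)}$, up to a logarithmic factor, for every integer smoothness $r\le q$. One of their reasons for fixing the order was that it might make computation easier.

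The contraction theory has since been extended to general random series [22] and random knots [3], and equally spaced knots are in use for generalized additive models [15]. Rousseau and Szabó [20] locate the posterior of the dimension in a set where approximation error and complexity balance up to constant factors. These results do not say how the mass is shared between neighbouring values of $M$. That is what governs the standard tool for posteriors of varying dimension, the reversible jump algorithm of Green [12] with birth and death moves.

It is known that a good posterior can be hard to sample. Examples have been given for variable selection [25], for Bayesian CART with isolated fine-scale signals [16], and for Gaussian priors with specially constructed nonlinear forward maps [1]. Lower bounds on hitting times for BART appear in [24]. For the spline prior we find an obstruction that needs no special truth or likelihood, and we determine its price in terms of the estimation rate. To our knowledge the following results are new.

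First, we show for $d=1$ that local samplers stop far short of the right number of knots. If the truth can be approximated at order $r$, a sampler started from a small model does not get beyond $n^{1/(2r+3/2)+\varepsilon}$ knots in $\exp(n^\gamma)$ iterations. The optimal number is about $n^{1/(2r+1)}$. This holds in density estimation, regression and classification, for arbitrary data-dependent proposals that change $M$ by at most $n^\gamma$. For samplers that move one knot at a time, it follows that at *every* $C^1$ function other than a spline, the draws are polynomially less accurate than the posterior along a sequence of sample sizes.

Second, the loss is larger for smooth functions. If the truth is in $C^q$, the sampler stops at about $n^{1/(2q+2)}$ knots, so it pays the rate of a bivariate problem for a univariate one. We show that the ordinary Metropolis chain can attain this exponent.

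Third, we describe the target itself. In Gaussian regression in any dimension, and for every $C^1$ truth that is not a spline, the posterior probability of a single data-dependent value of $M$ tends to one. The hierarchical posterior thus performs no model averaging in the limit, and is close in total variation to one Gaussian measure. Overconfident model probabilities are known for a fixed finite number of misspecified models [26, 19, 14]. Here the posterior is consistent, and the number and dimension of the competing models grow with $n$.

The common cause is that spline spaces with different numbers of equally spaced knots differ in a positive fraction of their directions. Their marginal likelihoods therefore contain substantially different noise, much as in Derrida's random energy model [8], from which we borrow the word freezing. A sampler cannot take a large step down, and almost no steps are level. To travel far it must then climb more than the total height available. The resulting question about increasing paths resembles accessibility percolation [18], but our argument needs no independence between models.

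Section 2 collects the facts about splines that we need. Section 3 expands the marginal likelihoods and shows that near ties between them are rare. The main results are stated in Sections 4.1 and 4.2 and proved in Sections 4.3 and 4.4.

## 2. Preliminaries on splines

We write $\|\cdot\|$ for the $L^2$-norm on $[0,1]^d$, $|\cdot|$ for the Euclidean norm or the volume of a set, and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $q$, $d$, the prior and the true distribution, but not on $n$ or $m$. "With high probability" means with probability tending to one under the true distribution.

### 2.1. Spline spaces and the prior

Fix $q\ge2$. Let $S_m$ consist of the $C^{q-2}$ functions on $[0,1]$ that are polynomials of degree less than $q$ between consecutive points $j/m$. Let $\mathcal S_m$ be its $d$-fold tensor product. We call a function *a spline* if it belongs to some $\mathcal S_m$.

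The space $\mathcal S_m$ has a basis of $(m+q-1)^d$ B-splines $B_j^m$. The knots may be continued uniformly outside $[0,1]$ or repeated at the end points. We use the standard facts (see [21] and [7, Section 2])

$$\Big\|\sum a_jB_j^m\Big\|_\infty\le\max|a_j|,\qquad \Big\|\sum a_jB_j^m\Big\|^2\asymp m^{-d}|a|^2,\qquad \inf_{s\in\mathcal S_m}\|w_0-s\|_\infty\lesssim m^{-r}, \tag{2.1}$$

the last for $w_0\in C^r$ and integer $r\le q$. For $d=1$ they give

$$\|s\|_\infty\lesssim\sqrt m\,\|s\|,\qquad s\in S_m. \tag{2.2}$$

Let $\Pi_m$ be the law of $\sum_jZ_jB_j^m$ for independent standard normal $Z_j$. The prior of [7] draws $M$ with probabilities $\pi(m)$ and then $w$ from $\Pi_M$. It is assumed that

$$C_1e^{-D_1m^d\log^tm}\le\pi(m)\le C_2e^{-D_2m^d\log^tm} \tag{2.3}$$

for positive constants $C_i,D_i$ and some $t\ge0$. We put $\lambda_n=(\log n)^{1\vee t}$.

### 2.2. Separation of spline spaces

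**Lemma 2.1.** *There is $\eta>0$, depending only on $q$ and $d$, with the following property. Let $m'<m$, and let $\nu$ be a measure with $\kappa^{-1}|Q|\le\nu(Q)\le\kappa|Q|$ for all cubes $Q\subset[0,1]^d$ of side at least $\eta/m$. Then $L^2(\nu)$ contains at least $(m/3)^d$ orthonormal functions $\phi$ orthogonal to $\mathcal S_{m'}$, each of which satisfies*

$$\langle\phi,B\rangle_\nu^2\gtrsim m^{-d}\gtrsim\|B\|_\nu^2$$

*for some B-spline $B$ of $\mathcal S_m$. The constants depend only on $q,d,\kappa$.*

*Proof.* As $j$ runs through the residues modulo $m$, the number $jm'/m$ is uniformly distributed modulo one over the multiples of $1/b$, where $b=m/\gcd(m,m')\ge2$. At least $\lfloor b/2\rfloor\ge b/3$ of these lie in $[1/4,3/4]$. Hence at least $m/3$ interior knots $j/m$ are at distance more than $1/(4m)$ from all multiples of $1/m'$.

Consider the open cubes $Q$ of side $1/(2m)$ whose centres have such knots $j_i/m$ as coordinates. They are disjoint, and on each of them the elements of $\mathcal S_{m'}$ are polynomials of coordinate degree less than $q$.

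In the variables $u_i=mx_i-j_i$, one B-spline $B$ equals $c\prod_i(u_i)_+^{q-1}$ on $Q$, with $c\asymp1$. This function and the polynomials span a fixed finite-dimensional space of Lipschitz functions of $u$. By equivalence of norms, for every such polynomial $p$ we have $\sup_Q|B-p|\gtrsim1$, and $|B-p|$ exceeds half its supremum on a subcube of side $\eta/m$. So the squared $L^2(Q,\nu)$-distance from $B$ to the polynomials is $\gtrsim m^{-d}$.

Take for $\phi$ the normalized residual of this projection, extended by zero outside $Q$. The bound on $\|B\|_\nu$ follows from the size of the support of $B$. □

We use the lemma as follows. If two operators satisfy $\langle\phi,A\phi\rangle_\nu\gtrsim1$ and $A'\phi=0$ for all these $\phi$, then

$$\|A-A'\|_{HS}^2\gtrsim m^d. \tag{2.4}$$

This applies in particular to the orthogonal projections onto $\mathcal S_m$ and $\mathcal S_{m'}$.

### 2.3. Saturation

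Let $d=1$ and $\delta_m=\inf_{s\in S_m}\|w_0-s\|$. The next two lemmas compare splines with interlacing knots, which is the classical way to prove inverse theorems (cf. [21, Chapter 6]).

**Lemma 2.2.** *Let $w_0\in C^q$ with $w_0^{(q)}\not\equiv0$. Then $\delta_m\asymp m^{-q}$. Moreover, for every $C_0$ there is $c>0$ such that the following holds for large $m$. If $s\in S_m$ satisfies $\|s-w_0\|\le C_0m^{-q}$ and $0<m-m'\le\sqrt m$, then $\|s-s'\|\ge cm^{-q}$ for all $s'\in S_{m'}$.*

*Proof.* Let $I$ be an interval on which $|w_0^{(q)}|$ is bounded away from zero. For an interval $U\subset I$ and a polynomial $p$ of degree less than $q$, integrating $w_0-p$ against the $q$th derivative of a nonnegative bump function on $U$ gives

$$\|w_0-p\|_{L^2(U)}^2\gtrsim|U|^{2q+1}. \tag{2.5}$$

Summing over the cells in $I$ and using (2.1) proves the first claim.

Put $h=m-m'$ and $\zeta=|I|/4$. The set $\{x\in I:\operatorname{dist}(hx,\mathbb Z)\ge\zeta\}$ has measure at least $|I|/2$ and consists of at most $h$ intervals. For fixed $b$ and large $m$, it therefore contains disjoint open intervals $U$ of length $b/m$ whose union $\mathcal U$ has measure at least $|I|/4$.

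A knot $x=j/m$ in $\mathcal U$ satisfies $\operatorname{dist}(m'x,\mathbb Z)\ge\zeta$. So $s'$ is a single polynomial on $V_x=(x-\zeta/m,x+\zeta/m)$. By equivalence of norms for polynomials on the two halves of $V_x$, the jump of $s^{(q-1)}$ at $x$ is $O(m^{q-1/2}\|s-s'\|_{L^2(V_x)})$.

On each $U$, the spline $s$ is a polynomial $p_U$ plus the sum of these jumps times $(\cdot-x)_+^{q-1}/(q-1)!$. As the $V_x$ are disjoint,

$$\sum_U\|s-p_U\|_{L^2(U)}^2\le C_b^2\|s-s'\|^2.$$

With (2.5) this gives $c'(b/m)^q\le C_0m^{-q}+C_b\|s-s'\|$, where $c'>0$ does not depend on $b$. Choose $b$ large. □

**Lemma 2.3.** *If $w_0\in C^1$ is not a spline, then*

$$r(w_0):=\liminf_{m\to\infty}\frac{\log(1/\delta_m)}{\log m}\in[1,2q].$$

*Proof.* The lower bound follows from (2.1). Suppose that $\delta_m\lesssim m^{-r}$ with $r>2q$, and let $s,s'$ be the best approximations from $S_m$ and $S_{m+1}$. Since $s-s'\in S_{m(m+1)}$, its derivative of order $q-1$ is $O(m^{2q-1}\|s-s'\|)$. The two spaces have no interior knot in common, so every jump of $s^{(q-1)}$ is $O(m^{2q-1-r})$. Hence $s$ is within $O(m^{2q-r})$ of a polynomial of degree less than $q$. Letting $m\to\infty$ shows that $w_0$ is such a polynomial, a contradiction. □

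## 3. Marginal likelihoods of Gaussian spline priors

In Sections 3.1–3.3 we take $d=1$ and $w_0\in C^1[0,1]$.

### 3.1. Statistical settings

We have $n$ independent observations from one of the following models, with true parameter $w_0$.

* *Density estimation.* $X$ has density $f_w=e^w/\int e^w$, and the log-likelihood is $\ell(w)=w(X)-\log\int e^w$.
* *Regression and classification.* $X$ has a density $g$ that is bounded away from zero and infinity. Given $X$, the response $Y$ is $N(w(X),1)$, or Bernoulli with log-odds $w(X)$. Here $\ell(w)=Yw(X)-\Lambda(w(X))$, with $\Lambda(u)=u^2/2$ or $\log(1+e^u)$.

In density estimation we set $Y=0$ and identify functions that differ by a constant. All norms, including that of the coefficient vector, are then quotient norms. Relations (2.1) and (2.2) remain true, $\delta_m$ is unchanged, and the prior on the coefficients is standard Gaussian on the quotient space.

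The directional derivatives of $\ell$ are

$$\ell'(w)[h]=h(X)-\int hf_w,\qquad \ell''(w)[h,h]=-\operatorname{Var}_{f_w}h$$

in density estimation, and $(Y-\Lambda'(w(X)))h(X)$ and $-\Lambda''(w(X))h(X)^2$ otherwise. So $\ell$ is concave. The following bounds can be read off from these formulas. They hold uniformly for arguments of $\ell$ in a uniformly bounded set, and for integers $p\ge2$:

$$-\mathbb E\ell''(w)[h,h]\asymp\|h\|^2,\qquad \operatorname{Var}\big(\ell(w+h)-\ell(w)\big)\gtrsim\|h\|^2, \tag{3.1}$$

$$|\ell'(w)[h]|\lesssim(1+|Y|)\|h\|_\infty,\qquad \mathbb E|\ell'(w)[h]|^p\le p!\,C^p\|h\|_\infty^{p-2}\|h\|^2, \tag{3.2}$$

$$|\ell'''(w)[h,h,h']|\lesssim\|h'\|_\infty|\ell''(w)[h,h]|, \tag{3.3}$$

$$\mathbb E\big(\ell'(w)[h]-\ell'(w_0)[h]\big)^2\lesssim\|w-w_0\|_\infty^2\|h\|^2. \tag{3.4}$$

For the variance bound in regression and classification, condition on $X$. By integration along a segment, the moment bound in (3.2) also holds for $\ell(w+h)-\ell(w)$. Finally,

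$$\mathbb E\big(\ell'(w_0)[h]\big)^2=-\mathbb E\ell''(w_0)[h,h]=\|h\|_\nu^2, \tag{3.5}$$

where $\nu$ has density $f_{w_0}$ or $\Lambda''(w_0)g$.

The divergence $K(w)=\mathbb E(\ell(w_0)-\ell(w))$ is strictly convex, and $K(w)\asymp\|w-w_0\|^2$ on uniformly bounded sets. It therefore tends to infinity at infinity in $S_m+\mathbb Rw_0$, and has a unique minimizer $s_m$ in $S_m$.

**Lemma 3.1.** *We have $\|s_m-w_0\|_\infty\lesssim m^{-1/2}$ and $K(s_m)\asymp\|s_m-w_0\|^2\asymp\delta_m^2$.*

*Proof.* Choose $\tilde s\in S_m$ with $\|\tilde s-w_0\|_\infty\lesssim1/m$. For $m\ge b^2$, the ball $\{s\in S_m:\|s-\tilde s\|\le b/m\}$ is uniformly bounded by (2.2), with a bound independent of $b$. For a large fixed $b$ we thus have $K>K(\tilde s)$ on its boundary, so it contains $s_m$. It also contains the best $L^2$-approximation $\bar s$. By (2.2), both are within $O(m^{-1/2})$ of $w_0$ in the uniform norm. The finitely many smaller $m$ only affect the constant. Hence $\delta_m^2\le\|s_m-w_0\|^2\asymp K(s_m)\le K(\bar s)\asymp\delta_m^2$. □

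### 3.2. A quadratic expansion

Let $\ell_n$ be the log-likelihood of the sample. The posterior probability $p_m$ of $\{M=m\}$ is proportional to $e^{L_m}$, where

$$e^{L_m}=\pi(m)\int e^{\ell_n(w)-\ell_n(w_0)}\,d\Pi_m(w).$$

Note that $\mathbb Ee^{L_m}=\pi(m)$.

Parametrize $S_m$ linearly by $z\mapsto h_z$, for $z\in\mathbb R^J$ with $J\asymp m$, in such a way that $-\mathbb E\ell''(s_m)[h_z,h_z]=|z|^2$. Define the random vector $\psi_m$ by $\langle z,\psi_m\rangle=\ell'(s_m)[h_z]$. It has mean zero because $s_m$ minimizes $K$. Let $\Delta_m$ be $n^{-1/2}$ times the sum of $\psi_m$ over the sample.

The next lemma is a Laplace approximation, based on concavity in the manner of Stone [23].

**Lemma 3.2.** *There are nonrandom numbers $c_{n,m}=O(m\lambda_n)$ and events $E_n$ of probability tending to one on which, for all $m\le n^{2/5}$,*

$$L_m=\ell_n(s_m)-\ell_n(w_0)+\tfrac12|\Delta_m|^2-c_{n,m}+O\big(1+m^2n^{-1/2}\log^2n\big), \tag{3.6}$$

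$$|L_m+nK(s_m)|\lesssim\delta_m\sqrt{n\log n}+m\lambda_n, \tag{3.7}$$

$$\Pi\big(n\|w-s_m\|^2>Cm\log n\mid M=m,\text{ data}\big)\le1/n. \tag{3.8}$$

*Proof.* By Bernstein's inequality, (3.2) and a union bound, with high probability we have for all these $m$

$$|\Delta_m|^2\lesssim m\log n,\qquad|\ell_n(s_m)-\ell_n(w_0)+nK(s_m)|\lesssim\delta_m\sqrt{n\log n}+\log n,$$

$$-n^{-1}\ell_n''(s_m)[h_z,h_z]=|z|^2\big(1+O(\sqrt{m\log n/n})\big).$$

The last relation is exact in density estimation. In the other settings, $m$ times the Hessian in the B-spline basis is an average of band matrices whose entries have size and variance $O(m)$, and we apply Bernstein's inequality entrywise. Let $E_n$ be the event that these bounds hold.

Write $w=s_m+n^{-1/2}h_z$, and let $\tau=C_*\sqrt{m\log n}$ with $C_*$ so large that $|\Delta_m|\le\tau/8$. For $|z|\le\tau$ we have $\|w-s_m\|_\infty\lesssim\tau\sqrt{m/n}\to0$. So (3.3) gives

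$$\ell_n(w)-\ell_n(s_m)=\langle z,\Delta_m\rangle-\tfrac12|z|^2+O(\omega),\qquad\omega=\tau^3\sqrt{m/n}=o(m).$$

On $|z|=\tau$ this is at most $-\tau^2/4$. By concavity, the left side is at most $-\tau|z|/4$ for $|z|\ge\tau$.

By (2.1), the coefficient vector of $s_m$ has squared norm $O(m)$, and the linear map from $z$ to the coefficients of $w-s_m$ has singular values of order $\sqrt{m/n}$. Hence the prior density $\varphi$ of $z$ satisfies $\log\varphi(0)=O(m\log n)$. Moreover, $\varphi\le e^{Cm}\varphi(0)$ everywhere, and $\varphi=e^{O(\omega)}\varphi(0)$ on $|z|\le\tau$.

It follows that the integral of $e^{\ell_n(w)-\ell_n(s_m)}\varphi(z)/\varphi(0)$ over $|z|\le\tau$ equals

$$(2\pi)^{J/2}\exp\big(\tfrac12|\Delta_m|^2+O(1+\omega)\big).$$

The integral over the complement is at most

$$e^{Cm-\tau^2/8}\int e^{-\tau|z|/8}\,dz\le e^{Cm-\tau^2/8}(16\sqrt J/\tau)^J.$$

For large $C_*$ this is smaller by a factor of at least $n$. This proves (3.8), and (3.6) with $c_{n,m}=-\log(\pi(m)\varphi(0)(2\pi)^{J/2})$. Then (3.7) follows from the definition of $E_n$. □

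For comparison with the samplers we record the rate of the exact posterior. This is the result of [7], expressed in terms of $\delta_m$.

**Lemma 3.3.** *If $\delta_m\lesssim m^{-r}$ for a real $r\ge1$, the posterior contracts in $\|\cdot\|$ at the rate $\lambda_nn^{-r/(2r+1)}$.*

*Proof.* On $E_n$, (3.7) gives $-C(n\delta_m^2+m\lambda_n)\le L_m\le-cn\delta_m^2+Cm\lambda_n$. Hence $\max_mL_m\ge-U$ for a number $U\asymp\lambda_nn^{1/(2r+1)}$.

By (2.3) and Markov's inequality, $\sum_{m>C'U}e^{L_m}=o_P(e^{-U})$ for large $C'$. Those $m\le C'U$ with $n\delta_m^2\ge C''U\lambda_n$ have $L_m\le-2U$ if $C''$ is large, so their total posterior mass also vanishes. For the remaining $m$, apply (3.8) and Lemma 3.1. □

### 3.3. Ties between two models

We know little about the constants $c_{n,m}$ or the approximation errors of neighbouring models. The next lemma makes such knowledge unnecessary, since it is uniform in the centring.

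**Lemma 3.4.** *Let $k\le m'<m\le2k$, with $k$ sufficiently large and $k\le n^{1/3}$. Put*

$$D=\ell_n(s_m)-\ell_n(s_{m'})+\tfrac12|\Delta_m|^2-\tfrac12|\Delta_{m'}|^2,\qquad\sigma_{m,m'}^2=k+n\|s_m-s_{m'}\|^2.$$

*Then for $n^{-1/21}\le\theta\le1$,*

$$\sup_{c\in\mathbb R}\mathbb P\big(|D-c|\le\theta\sigma_{m,m'}\big)\lesssim\sqrt\theta.$$

*Proof.* Write $\sigma=\sigma_{m,m'}$, and let $f$ be $\ell(s_m)-\ell(s_{m'})$ minus its mean. Then $D-c=Q(x_1+\dots+x_n)$. Here the $x_i$ are independent copies of the centred vector $x=(f,n^{-1/2}\psi_m,n^{-1/2}\psi_{m'})$, and

$$Q(u,v,v')=u+\tfrac12|v|^2-\tfrac12|v'|^2+\text{constant}.$$

*The Gaussian case.* Let $y_i$ be independent centred Gaussian vectors with the covariance of $x$. Then

$$\operatorname{Var}Q\Big(\sum y_i\Big)=n\operatorname{Var}f+\tfrac12\|A_m-A_{m'}\|_{HS}^2.$$

Here $A_m=\Psi_m\Psi_m^*$, and $\Psi_m$ maps $z$ to $\ell'(s_m)[h_z]$ in the $L^2$-space of one observation.

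By (3.3)–(3.5) and Lemma 3.1, $\Psi_m$ is within $O(k^{-1/2})$ in operator norm of an isometry onto $\ell'(w_0)[S_m]$. The ranks are $O(k)$, so $A_m$ is within $O(1)$ in Hilbert–Schmidt norm of the projection onto that space.

By (3.5), the distance between the two projections equals that between the $L^2(\nu)$-projections onto $S_m$ and $S_{m'}$. (In density estimation the constants lie in both spaces and cancel.) So (2.4) and (3.1) show that the variance is $\gtrsim\sigma^2$.

The Carbery–Wright inequality [4, Theorem 8] states that a nonzero polynomial $Q$ of degree at most two in a Gaussian vector satisfies $\mathbb P(|Q|\le\theta(\mathbb EQ^2)^{1/2})\le C\sqrt\theta$, with $C$ universal. Hence

$$\mathbb P\Big(\Big|Q\Big(\sum y_i\Big)\Big|\le2\theta\sigma\Big)\lesssim\sqrt\theta.$$

*Comparison.* We use Lindeberg's replacement method (cf. [6]). Let $\chi$ be smooth with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$, and put $F=\chi(Q/(\theta\sigma))$. Let $V=(u,v,v')$ be a sum of $n-1$ independent vectors of either type, independent of $x$.

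By (3.2) and (2.2), $|\psi_m|+|\psi_{m'}|\lesssim\sqrt k(1+|Y|)$. It follows that $\mathbb E(|v|^4+|v'|^4)\lesssim k^2$ and that $Q''[x,x]$ has $L^3$-norm $O(k/n)$.

Since $s_m-s_{m'}\in S_{mm'}$, the same two bounds give

$$\mathbb E|f|^3\lesssim k\|s_m-s_{m'}\|^3,\qquad\mathbb E\big(|\langle v,\psi_m\rangle|^3\mid v\big)\lesssim\sqrt k\,|v|^3,$$

and likewise for $v'$. Therefore

$$Q'(V)[x]=f+n^{-1/2}\big(\langle v,\psi_m\rangle-\langle v',\psi_{m'}\rangle\big)$$

has $L^3$-norm $O(\alpha)$, where $\alpha=k^{1/3}\sigma n^{-1/2}$. As $k/n\le\alpha$, so has $\sup_{0\le\rho\le1}|Q'(V+\rho x)[x]|$. By equivalence of Gaussian moments, the bounds on $Q'$ and $Q''$ also hold for a Gaussian copy of $x$.

Now replace the $x_i$ by the $y_i$ one at a time and expand $F$ to third order. The terms up to order two cancel, and Hölder's inequality gives

$$\Big|\mathbb EF\Big(\sum x_i\Big)-\mathbb EF\Big(\sum y_i\Big)\Big|\lesssim n\Big(\frac{\alpha^3}{(\theta\sigma)^3}+\frac{\alpha k/n}{(\theta\sigma)^2}\Big)\lesssim\frac{k}{\theta^3\sqrt n}\le\sqrt\theta.$$

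Together with the Gaussian case this proves the lemma. □

### 3.4. Ties among the leading models

To prove freezing we must exclude a tie between the best model and all of its competitors. A union bound over pairs is too weak for this in low dimensions.

We use instead Stein's identity for exponential weights, as in Leung and Barron [17], and bound the resulting term by a maximum of quadratic forms, as in [5]. The additional step is to integrate by parts only in directions orthogonal to the linear terms. This removes all dependence on the truth.

**Lemma 3.5.** *Let $\xi$ be a standard Gaussian vector and $N\ge2$. For $i\le N$, let*

$$p_i\propto\exp\big(c_i+\langle a_i,\xi\rangle+\tfrac12\langle\xi,A_i\xi\rangle\big),\qquad\sum p_i=1.$$

*Here $c_i$ and $a_i$ are arbitrary and nonrandom, and the matrices $A_i$ are symmetric with $0\le A_i\le I$ and $\|A_i\|_{HS}^2\le J$. For $\Gamma\ge4$, let $\mathcal P$ be the set of pairs $i<j$ with $\|A_i-A_j\|_{HS}^2\ge\Gamma$. Then, for a universal $C$,*

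$$\mathbb E\sum_{\mathcal P}p_ip_j\le C\Big(1+\frac N\Gamma\Big)^2\frac{\sqrt{J\log N}}\Gamma.$$

*Proof.* We may assume that $\mathcal P$ is not empty, so that $\Gamma\le2J$. For a matrix $T$ of operator norm at most one, diagonalizing its symmetric part gives

$$\log\mathbb Ee^{\beta(\langle\xi,T\xi\rangle-\operatorname{tr}T)}\le2\beta^2\|T\|_{HS}^2,\qquad|\beta|\le1/4. \tag{3.9}$$

Suppose first that $N\le\Gamma/2$. Let $P$ project onto the orthogonal complement of $a_1,\dots,a_N$, and put $u_i=PA_i\xi$. Then $P\nabla p_i=p_i(u_i-\sum_jp_ju_j)$. Gaussian integration by parts yields

$$\mathbb E\sum_{i<j}p_ip_j|u_i-u_j|^2=\mathbb E\sum_i\langle\nabla p_i,u_i\rangle=\mathbb E\sum_ip_i\big(\langle\xi,PA_i\xi\rangle-\operatorname{tr}PA_i\big).$$

The right side is at most the expected maximum of the $N$ brackets. By (3.9) with $\beta=\frac14\sqrt{(\log N)/J}$, this is at most $5\sqrt{J\log N}$.

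For a pair in $\mathcal P$, the matrix $T=P(A_i-A_j)$ has operator norm at most one and $\|T\|_{HS}^2\ge\Gamma-N\ge\Gamma/2$. Applying (3.9) to $T^*T$ with $\beta=-1/8$ gives $\mathbb P(|u_i-u_j|^2<\Gamma/4)\le e^{-\Gamma/64}$. Hence

$$\mathbb E\sum_{\mathcal P}p_ip_j\le\frac{20\sqrt{J\log N}}\Gamma+\Gamma^2e^{-\Gamma/64}\le\frac{C\sqrt{J\log N}}\Gamma.$$

For general $N$, split the indices into at most $1+8N/\Gamma$ groups of size at most $\Gamma/4$. Apply the bound to each union of two groups. Renormalizing the $p_i$ on such a union only increases them, so summing the bounds proves the lemma. □

## 4. Trapping and freezing results

### 4.1. Local samplers

Fix the data and a number $R\ge1$. We call a random sequence $M_0,M_1,\dots$ of positive integers a *local sampler of range $R$* if $|M_{i+1}-M_i|\le R$ and

$$\Pr(M_{i+1}=m\mid M_0,\dots,M_i)\le e^R\,\frac{p_m}{p_{M_i}}\qquad\text{for all }i,m. \tag{4.1}$$

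Every Markov chain on $M$ that preserves the posterior satisfies (4.1), even without the factor $e^R$. So does every algorithm that alternates a draw of $w$ from its posterior given $M$ with a move that preserves the joint posterior of $(M,w)$. Indeed, invariance gives $p_m\Pr(m\to m')\le p_{m'}$.

The move may be a reversible jump step with any proposal, and it may be tuned using the data and earlier iterations. The factor $e^R$ leaves room for the direction variable of non-reversible jump algorithms [10]. It also allows inexact draws of $w$ whose density relative to the conditional posterior is at most $e^R$.

Our main theorem says that these samplers cannot change the number of knots by a factor of two, once that number exceeds a threshold well below the optimum.

**Theorem 4.1.** *Consider any of the three settings with $d=1$ and $w_0\in C^1$. Let $k=k_n\asymp n^a$ be integers, where $a<1/3$. Suppose that either*

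(i) *$\delta_m\lesssim m^{-r}$ for some $r>0$, and $a>1/(2r+3/2)$; or*

(ii) *$w_0\in C^q$, $w_0^{(q)}\not\equiv0$, and $a>1/(2q+2)$.*

*Then there is $\gamma>0$ such that the data have the following property with high probability. For every local sampler of range $n^\gamma$ and every initial value, the probability of visiting both $\{M\le k\}$ and $\{M\ge2k\}$ within $\exp(n^\gamma)$ iterations is at most $\exp(-n^\gamma)$.*

The barrier works in both directions. A chain started at $n^a$ knots stays within a constant factor of its starting point. The amount of smoothing is then set by the initial value, and the data have almost no influence on it.

A function drawn at iteration $i$ lies in $S_{M_i}$, so its distance to $w_0$ is at least $\delta_{M_i}$. Given $\gamma$, we say that a class of samplers is *stuck at accuracy* $\varepsilon_n$ if, with high probability, each of them satisfies

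$$\Pr\big(\delta_{M_i}\ge\varepsilon_n\text{ for all }i\le\exp(n^\gamma)\big)\ge1-\exp(-n^\gamma).$$

**Theorem 4.2.** *Consider any of the three settings with $d=1$ and $w_0\in C^1$. For every $\varepsilon>0$ there is $\gamma>0$ for which the following hold.*

(a) *Suppose that $\delta_m=m^{-r+o(1)}$. Then the local samplers of range $n^\gamma$ with $M_0\le n^{1/(2r+3/2)}$ are stuck at accuracy $n^{-r/(2r+3/2)-\varepsilon}$.*

(b) *Suppose that $w_0\in C^q$ and $w_0^{(q)}\not\equiv0$. Then the local samplers of range $n^\gamma$ with $M_0\le n^{1/(2q+2)}$ are stuck at accuracy $n^{-q/(2q+2)-\varepsilon}$.*

(c) *Suppose only that $w_0$ is not a spline, and let $r=r(w_0)$. Then the local samplers of range one with a given fixed initial value are stuck at accuracy $n^{-r/(2r+3/2)-\varepsilon}$ along a sequence of sample sizes.*

By Lemma 3.3, the exact posterior contracts at the rate $n^{-r/(2r+1)+\varepsilon}$ in all three cases, with $r=q$ in (b). The loss is therefore a power of $n$. The next result shows that the exponent in (b) cannot be improved.

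**Proposition 4.3.** *Consider regression with uniform design and $w_0(x)=x^q$, and let $0<a<1/(2q+2)$. Start the Metropolis chain that proposes $M\pm1$ with equal probabilities at a sufficiently large fixed value. With probability tending to one, it reaches $\lfloor n^a\rfloor$ within $3n^a$ iterations.*

Chains that do not refresh $w$ need not satisfy (4.1). For reversible chains of this kind we still obtain slow mixing, at every $C^1$ truth.

**Corollary 4.4.** *Consider any of the three settings with $d=1$ and $w_0\in C^1$. There is $\gamma>0$ such that, with high probability, every Markov kernel on $(M,w)$ that is reversible for the posterior and changes $M$ by at most $n^\gamma$ has spectral gap at most $\exp(-n^\gamma)$.*

These results concern local moves, and do not say that the posterior is intractable. If the marginal likelihoods can be evaluated, one can enumerate the models. One can also use Metropolis proposals that are uniform on $\{1,\dots,n\}$. That chain dominates $1/n$ times its target and so mixes in $O(n)$ steps. The results do not apply to free-knot samplers such as [9], whose birth moves connect nested spaces.

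Our lower bounds are for draws rather than averages of draws, and they are univariate. We do not know whether the constant $3/2$ is best possible.

### 4.2. Freezing of the posterior

**Theorem 4.5.** *Consider Gaussian regression on $[0,1]^d$, for any $d\ge1$, with a design density bounded away from zero and infinity. Suppose that $w_0\in C^1$ is not a spline, and let $\hat m$ maximize $p_m$. Then $p_{\hat m}\to1$ in probability. In particular, the total variation distance between the hierarchical posterior and the Gaussian measure $\Pi(\cdot\mid M=\hat m,\text{ data})$ tends to zero in probability.*

No self-similarity or other regularity of the approximation errors is assumed. The central estimate (4.4) below holds uniformly over all regression functions and all priors on $M$. So no choice of prior weights, not even one that depends on $n$ and $w_0$, can make the posterior average over the large models in its range.

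### 4.3. Proof of Theorem 4.1

#### 4.3.1. Choice of the parameters

Put $\sigma=\sqrt k$ in case (i). In case (ii), put $\sigma=\sqrt k\vee c\sqrt n\,k^{-q}$ for a small constant $c$. By Lemmas 3.1 and 2.2, in both cases $\sigma\le\sigma_{m,m'}$ for all $k\le m'<m\le2k$ with $m-m'\le\sqrt k$.

By the assumption on $a$, we can fix $\varepsilon>0$ with $\varepsilon<a<1/3-\varepsilon$ such that, for large $n$,

$$n\max_{k\le m\le2k}\delta_m^2\le n^{-\varepsilon}k\sigma. \tag{4.2}$$

Define

$$\gamma=\varepsilon/20,\qquad R=n^\gamma,\qquad H=\sigma/R^5.$$

For large $n$ we have $\sigma\ge\sqrt k\ge n^{\varepsilon/2}=R^{10}$, so $H\ge R^5$. Since $\varepsilon<1/6$, we also have $R^{-5}\ge n^{-1/21}$.

#### 4.3.2. There are few ties

Call a pair $m'<m$ in $[k,2k]$ a *tie* if $m-m'\le R$ and $|L_m-L_{m'}|<H$. On this block the remainder in (3.6) is

$$O\big(1+\sqrt k\,(k^3/n)^{1/2}\log^2n\big)=O(1+\sqrt k\,n^{-\varepsilon})=o(H).$$

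So on $E_n$ a tie implies that

$$|D-(c_{n,m}-c_{n,m'})|\le2H\le2R^{-5}\sigma_{m,m'},$$

in the notation of Lemma 3.4. By that lemma this has probability $O(R^{-5/2})$. There are at most $kR$ pairs to consider, so the expected number of ties on $E_n$ is $O(kR^{-3/2})$. By Markov's inequality, with high probability there are at most $k/(8R)$ ties.

#### 4.3.3. There is little height to gain

By (3.7) and (4.2), on $E_n$ we have

$$\max_{k\le m\le2k}|L_m|\lesssim n^{-\varepsilon}k\sigma+k\lambda_n\lesssim k\sigma\lambda_nR^{-10}=o(kH/R). \tag{4.3}$$

#### 4.3.4. End of the proof

Fix data for which (4.3) holds and there are at most $k/(8R)$ ties. Call a step from $m$ to $m'$ a *fall* if $L_{m'}\le L_m-H$. We claim that every trajectory that visits both $\{M\le k\}$ and $\{M\ge2k\}$ contains a fall.

Such a trajectory has a segment inside $[k,2k]$ that starts within $R$ of one end and finishes within $R$ of the other. Erase the loops of this segment. What remains is a path of at least $k/(2R)$ steps, each made by the sampler, in which no pair of models is used twice.

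Suppose that none of these steps is a fall. Then each step that is not a tie raises $L$ by at least $H$, and each tie lowers it by less than $H$. So $L$ increases along the path by at least

$$H\Big(\frac k{2R}-2\cdot\frac k{8R}\Big)=\frac{kH}{4R}.$$

This contradicts (4.3) and proves the claim.

By (4.1), the probability of a fall at any one iteration is at most $2Re^{R-H}$. The probability of a fall within $e^R$ iterations is therefore at most $2Re^{2R-R^5}$, which is less than $e^{-R}$ for large $n$. □

### 4.4. Proofs of the remaining results

#### 4.4.1. Proof of Theorem 4.2

For (a) and (b), apply Theorem 4.1 with $k=\lfloor n^a\rfloor$ and $a$ slightly above the relevant threshold. This is possible because $r\ge1$ and $q\ge2$, so that both thresholds are below $1/3$. The sampler stays below $2k$. The minimum of $\delta_m$ over $m\le2k$ is $k^{-r+o(1)}$ in case (a), and is $\gtrsim k^{-q}$ in case (b) by Lemma 2.2.

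For (c), let $m_0$ be the initial value. Suppose first that $K(s_{m+1})>K(s_m)$ for some $m\ge m_0$. By (3.7), $p_{m+1}/p_m\le e^{-cn}$ with high probability. By (4.1), the probability of passing $m$ within $\exp(n^\gamma)$ iterations is then exponentially small in $n$, for any $\gamma<1$. Otherwise the error stays above $\min_{j\le m}\delta_j>0$.

In the remaining case $K(s_m)$ is nonincreasing for $m\ge m_0$. Since all $\delta_m$ are positive, Lemma 3.1 gives $\min_{m\le j}\delta_m\gtrsim\delta_j$. By Lemma 2.3, $r$ is finite. So there are $j_i\to\infty$ with $\delta_{j_i}=j_i^{-r+o(1)}$, while $\delta_m\lesssim m^{-r'}$ for every $r'<r$.

Theorem 4.1 thus applies with $k=\lfloor n^a\rfloor$ and $a$ slightly above $1/(2r+3/2)$. For $n_i=\lfloor(j_i/2)^{1/a}\rfloor$ the sampler stays below $j_i$, and its error is at least $n_i^{-ar+o(1)}$. □

#### 4.4.2. Proof of Proposition 4.3

Here $K(s_m)=\delta_m^2/2$. By rescaling, $\delta_m^2=m^{-2q-1}F_m$, where $F_m$ is the squared $L^2[0,m]$-distance from $u^q$ to the splines with integer knots.

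Let $\beta$ be the periodic extension of the Bernoulli polynomial of degree $q$, the classical shape of the spline error (cf. [2]). Then $u^q-\beta(u)$ is a spline with integer knots. The function $\beta$ has mean zero, and the integer translates of the cardinal B-spline sum to one. So $\beta$ is orthogonal to every translate supported in $[0,m]$. Hence

$$F_m=bm-v^\top T_m^{-1}v,\qquad b=\int_0^1\beta^2.$$

Here $T_m$ is the Gram matrix of the translates on $[0,m]$. Only the first and last $q-1$ entries of $v$ can be nonzero, and for large $m$ they do not depend on $m$.

The spectrum of $T_m$ lies in $[c,1]$, so $T_m^{-1}=\sum_i(I-T_m)^i$ uniformly in $m$. Since $T_m$ is banded, with corners independent of $m$, each term $v^\top(I-T_m)^iv$ is eventually constant in $m$. Therefore $F_m=bm-b'+o(1)$ and

$$\delta_m^2-\delta_{m+1}^2\sim2qb\,m^{-2q-1}.$$

By (3.7) there is a fixed $m_0$ such that, with high probability and for all $m_0\le m\le n^a$,

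$$L_{m+1}-L_m\ge cnm^{-2q-1}-Cm^{-q}\sqrt{n\log n}-Cm\lambda_n\ge n^{c'}$$

for some $c'>0$. In this range a chain started above $m_0$ accepts every upward proposal, and accepts a downward one with probability at most $\exp(-n^{c'})$. The law of large numbers completes the proof. □

#### 4.4.3. Proof of Corollary 4.4

Apply Theorem 4.1(i) with $r=1$ to the blocks $[k,2k]$ and $[2k,4k]$, where $k=\lfloor n^{0.3}\rfloor$. By (3.7) and $\mathbb E\sum_me^{L_m}=1$, both $p_k$ and $p_{4k}$ exceed $e^{-n}$ with high probability.

Given a reversible kernel, let $\bar P(m,m')$ be its probability of moving to model $m'$ from a posterior draw in model $m$. Then $\bar P$ is reversible for $(p_m)$. Its spectral gap $G$ is at least that of the original kernel, as is seen by using test functions of $M$ alone.

The lazy version of $\bar P$ is a local sampler. Started at $k$ or $4k$, it is within $e^{n/2-iG/2}$ of $(p_m)$ in total variation after $i$ steps. One of the sets $\{M\ge2k\}$ and $\{M\le2k\}$ has posterior mass at least $1/2$. So by Theorem 4.1, from one of the two starting points the distance still exceeds $1/3$ at $i=\lfloor\exp(n^\gamma)\rfloor$. Hence $G\lesssim n\exp(-n^\gamma)$, and it remains to decrease $\gamma$. □

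#### 4.4.4. Proof of Theorem 4.5

Put $\bar m=(n/\log^2n)^{1/d}$. By Chernoff's inequality on a grid of mesh of order $\eta/\bar m$, with high probability the empirical design measure satisfies the condition of Lemma 2.1 for all $m\le\bar m$, with a fixed $\kappa$. Condition on such a design.

Let $b_j\in\mathbb R^n$ be the vector of values of $B_j^m$ at the design points, and put

$$A_m=I-\Big(I+\sum_jb_jb_j^\top\Big)^{-1}.$$

The response vector is $\mathbf Y=(w_0(X_i))_i+\xi$, with $\xi$ standard Gaussian. We have $p_m\propto\exp(c_m+\frac12\langle\mathbf Y,A_m\mathbf Y\rangle)$, where $c_m$ does not depend on $\mathbf Y$. This has the form required in Lemma 3.5, and $\|A_m\|_{HS}^2\le\dim\mathcal S_m\lesssim m^d$.

For each $j$ we have $A_m\ge b_jb_j^\top/(1+|b_j|^2)$. Since $m^d\le n$, the functions of Lemma 2.1 give orthonormal vectors $\phi\in\mathbb R^n$ with $\langle\phi,A_m\phi\rangle\gtrsim1$ and $A_{m'}\phi=0$. So (2.4) yields $\|A_m-A_{m'}\|_{HS}^2\gtrsim m^d$ for all $m'<m\le\bar m$.

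For large $l$, apply Lemma 3.5 with $\Gamma\asymp J\asymp l^d$ to the posterior conditioned on $M\le2l\wedge\bar m$. This bounds the expected sum of $p_mp_{m'}$ over $m'<m$ and $l\le m\le2l\wedge\bar m$ by $C\sqrt{l^{-d}\log l}$. Summing over $l=k,2k,4k,\dots$ gives, for all large $k$,

$$\mathbb E\Big(\sum_{k\le m\le\bar m}\ \sum_{m'<m}p_mp_{m'}\ \Big|\ X_1,\dots,X_n\Big)\le C\sqrt{\frac{\log k}{k^d}}. \tag{4.4}$$

The constant depends neither on $w_0$ nor on $\pi$.

It remains to dispose of the models outside $[k,\bar m]$. For fixed $m$, the explicit Gaussian form of $L_m$ and the law of large numbers show that

$$L_m/n\to-\tfrac12\inf_{s\in\mathcal S_m}\int(w_0-s)^2g$$

in probability. This limit is negative for every $m$ and tends to zero as $m\to\infty$. Hence $\sum_{m<k}p_m\to0$ for every fixed $k$.

By [7, Theorem 4.2] with $r=1$, the prior mass of $\{\|w-w_0\|_\infty\le2\varepsilon_n\}$ is at least $e^{-n\varepsilon_n^2}$, where $n\varepsilon_n^2$ equals $n^{d/(d+2)}$ up to a logarithmic factor. Jensen's inequality on this set shows that $\sum_me^{L_m}\ge e^{-4n\varepsilon_n^2}$ with high probability. On the other hand, (2.3) gives $\mathbb E\sum_{m>\bar m}e^{L_m}\lesssim e^{-cn/\log^2n}$. Hence $\sum_{m>\bar m}p_m\to0$ in probability.

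Finally,

$$1-p_{\hat m}\le1-\sum_mp_m^2\le2\sum_{m\notin[k,\bar m]}p_m+2\sum_{k\le m\le\bar m}\ \sum_{m'<m}p_mp_{m'}.$$

Letting first $n\to\infty$ and then $k\to\infty$ shows that $p_{\hat m}\to1$ in probability. The total variation distance in the theorem is at most $1-p_{\hat m}$. □

## References

[1] A.S. Bandeira, A. Maillard, R. Nickl, and S. Wang. On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. *Phil. Trans. R. Soc. A*, 381, 2023.

[2] D.L. Barrow and P.W. Smith. Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots. *Quart. Appl. Math.*, 36:293–304, 1978.

[3] E. Belitser and P. Serra. Adaptive priors based on splines with random knots. *Bayesian Anal.*, 9:859–882, 2014.

[4] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8:233–248, 2001.

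[5] M. Cauchois, A. Ali, and J. Duchi. A comment and erratum on "Excess optimism: how biased is the apparent error of an estimator tuned by SURE?". arXiv:2112.14353, 2021.

[6] S. Chatterjee. A generalization of the Lindeberg principle. *Ann. Probab.*, 34:2061–2076, 2006.

[7] R. de Jonge and J.H. van Zanten. Adaptive estimation of multivariate functions using conditionally Gaussian tensor-product spline priors. *Electron. J. Stat.*, 6:1984–2001, 2012.

[8] B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*, 24:2613–2626, 1981.

[9] I. DiMatteo, C.R. Genovese, and R.E. Kass. Bayesian curve-fitting with free-knot splines. *Biometrika*, 88:1055–1071, 2001.

[10] P. Gagnon and A. Doucet. Nonreversible jump algorithms for Bayesian nested model selection. *J. Comput. Graph. Statist.*, 30:312–323, 2021.

[11] S. Ghosal, J. Lember, and A.W. van der Vaart. Nonparametric Bayesian model selection and averaging. *Electron. J. Stat.*, 2:63–89, 2008.

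[12] P.J. Green. Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. *Biometrika*, 82:711–732, 1995.

[13] T.-M. Huang. Convergence rates for posterior distributions and adaptive estimation. *Ann. Statist.*, 32:1556–1593, 2004.

[14] J.H. Huggins and J.W. Miller. Reproducible model selection using bagged posteriors. *Bayesian Anal.*, 18:79–104, 2023.

[15] G. Kang and S. Jeong. Model selection-based estimation for generalized additive models using mixtures of g-priors: towards systematization. arXiv:2301.10468, 2023.

[16] J. Kim and V. Ročková. On mixing rates for Bayesian CART. arXiv:2306.00126, 2023.

[17] G. Leung and A.R. Barron. Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory*, 52:3396–3410, 2006.

[18] S. Nowak and J. Krug. Accessibility percolation on $n$-trees. *Europhys. Lett.*, 101:66004, 2013.

[19] O. Oelrich, S. Ding, M. Magnusson, A. Vehtari, and M. Villani. When are Bayesian model probabilities overconfident? arXiv:2003.04026, 2020.

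[20] J. Rousseau and B. Szabó. Asymptotic frequentist coverage properties of Bayesian credible sets for sieve priors. *Ann. Statist.*, 48:2155–2179, 2020.

[21] L.L. Schumaker. *Spline Functions: Basic Theory*. Wiley, New York, 1981.

[22] W. Shen and S. Ghosal. Adaptive Bayesian procedures using random series priors. *Scand. J. Stat.*, 42:1194–1213, 2015.

[23] C.J. Stone. Large-sample inference for log-spline models. *Ann. Statist.*, 18:717–741, 1990.

[24] Y.S. Tan, O. Ronen, T. Saarinen, and B. Yu. The computational curse of big data for Bayesian additive regression trees: a hitting time analysis. arXiv:2406.19958, 2024.

[25] Y. Yang, M.J. Wainwright, and M.I. Jordan. On the computational complexity of high-dimensional Bayesian variable selection. *Ann. Statist.*, 44:2497–2532, 2016.

[26] Z. Yang and T. Zhu. Bayesian selection of misspecified models is overconfident and may cause spurious posterior probabilities for phylogenetic trees. *Proc. Natl. Acad. Sci. USA*, 115:1854–1859, 2018.
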